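\documentclass{article}
\usepackage{fullpage}
\usepackage[numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\batch}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Batches Does Convex Learning Need?\\ The Minimax Rate of Data Echoing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
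When data arrive slowly, an optimizer must take many gradient steps on few batches. We determine what this costs on convex Lipschitz losses. With $T$ large batches and $N$ batch gradients in total, the dimension-free minimax excess risk is
\[ \Theta\big(N^{-\frac12+2^{-T-1}}\big), \]
with constants independent of $T$ and $N$. Thus $\log_2\log_2N\pm O(1)$ batches are necessary and sufficient to match the rate of SGD on fresh data. The rate is attained by data-echoed gradient descent with doubly exponentially decreasing step sizes. Our main result is the lower bound. It holds for every batch size and every randomized first-order method, even one that stores all batches and revisits them in any order. The case $T=1$ is the full-batch theorem of Amir, Carmon, Koren and Livni (2021).
\end{abstract}

\section{Introduction}

An accelerator can often process a batch much faster than the input pipeline can supply the next one. \emph{Data echoing} \cite{choi}, also studied as minibatch persistency \cite{fischetti}, fills the idle time with further steps on the batch at hand. Agarwal, Anil, Koren, Talwar and Zhang \cite{laggard} modeled this with $T$ batches of size $B$ and $K$ steps per batch. For convex, $\rho$-Lipschitz, $\beta$-smooth losses and a comparator at distance $D$, they proved that echoed gradient descent has excess risk
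\begin{equation}\label{eq:source}
O\Big(\frac{\beta D^2}{KT}+\frac{\rho D}{\sqrt{BT}}\Big).
\end{equation}
Only the total number of steps and the total number of examples appear in this bound. How the examples are divided into batches plays no role.

The bound becomes vacuous as $\beta$ grows, and then the division does matter. With a new batch at every step, SGD has error $O(\rho D/\sqrt N)$ after $N$ steps, whatever $\beta$ is. With a single batch, however large, no first-order method can guarantee better than order $\rho D/N^{1/4}$ \cite{never}. Data echoing lies between these extremes. \emph{How much is a second batch worth? How many batches make a stale gradient as useful as a fresh one? Would it help to keep old batches and return to them?}

We answer all three questions by finding the minimax rate for every $T$. It is governed by
\[ R_T(N):=N^{-\frac12+2^{-T-1}}. \]
Each additional batch halves the gap to the ideal exponent $1/2$, and returning to old batches does not improve the rate.

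\subsection{Technical contributions}

\paragraph{A lower bound for every number of batches.}
Any method that makes $N$ first-order queries to the empirical losses of $T$ batches has worst-case excess risk at least $\rho D\,R_T(N)/100$ (Theorem~\ref{thm:lower}). The method may be randomized, receives exact values and gradients, and chooses adaptively which batch to query. The bound does not decrease with $B$. To our knowledge, for $T\ge2$ nothing beyond the classical $\Omega(\rho D/\sqrt N+\rho D/\sqrt{BT})$ was known for this class of methods.

\paragraph{Echoing is optimal.}
One pass of echoed gradient descent, with suitable restarts and step sizes, has excess risk $O(\rho D\,R_T(N)+\rho D/\sqrt B)$ (Corollary~\ref{cor:schedules}). Hence, for batches of size $B\ge(\rho D/\eps)^2$, the number of gradients needed for error of order $\eps$ is
\[ \Theta\Big((\rho D/\eps)^{\,2+\frac{2}{2^T-1}}\Big). \]
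Table~\ref{tab:rates} lists some cases. For $\lambda$-strongly convex losses the corresponding large-batch rate is $\Theta(\rho^2N^{-1+2^{-T}}/\lambda)$ (Corollary~\ref{cor:sc}).

\begin{table}[t]
\centering
\begin{tabular}{lccl}
\toprule
Batches & Excess risk & Gradients for error $\eps$ & Reference\\
\midrule
$T=1$ & $N^{-1/4}$ & $\eps^{-4}$ & \cite{bassily,never}\\
$T=2$ & $N^{-3/8}$ & $\eps^{-8/3}$ & this paper\\
$T=3$ & $N^{-7/16}$ & $\eps^{-16/7}$ & this paper\\
$T$ general & $N^{-1/2+2^{-T-1}}$ & $\eps^{-2-2/(2^T-1)}$ & this paper\\
$T=N$ (SGD) & $N^{-1/2}$ & $\eps^{-2}$ & \cite{ny}\\
\bottomrule
\end{tabular}
\caption{Minimax rates for large batches and $\rho=D=1$, up to universal constants.}
\label{tab:rates}
\end{table}

\paragraph{All regimes of $B$, $T$ and $K$.}
With a fixed echoing factor $K$ and any batch size, the minimax rate is $\rho D\,(R_T(KT)+1/\sqrt{BT})$ up to a factor $O(\sqrt{\min\{T,\log\log KT\}})$. This factor disappears once $T$ is about $2\log_2\log_2KT$. From then on the optimal rate is $\rho D/\sqrt{KT}+\rho D/\sqrt{BT}$, the smoothness-free counterpart of \eqref{eq:source}.

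\subsection{Motivation and context}

Many training procedures see the data only through a few fixed averages. Examples are echoing, multi-epoch training on fixed minibatches, alternation between a training and a validation loss, and distributed learning in which $T$ workers report gradients of their local losses. Our lower bound applies to all of them. It does not apply to methods that can split a batch into its examples.

For a single batch, Bassily et al.\ \cite{bassily} determined the stability of non-smooth gradient descent. Amir, Koren and Livni \cite{akl} showed that it needs $\eps^{-4}$ steps to generalize, and \cite{never} extended this to all full-batch first-order methods. These constructions, following \cite{ssss,feldman}, push the iterate into directions that the population penalizes and the sample does not. An independent second batch sees that penalty, and its gradients point out the correction. A lower bound for several batches must therefore control the corrections as well.

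Minibatch-prox \cite{wang} attains the statistical rate without smoothness when its subproblems are solved accurately. Our concern is the number of gradients that any method needs. When $\beta$ is moderate, acceleration gives faster rates than ours. Nesterov's method itself is unstable \cite{ak21}, but a regularized variant is stable and loses only logarithmic factors \cite{ak22}. Our hard losses are smooth with an extremely large $\beta$, so they identify the best guarantee that is uniform in $\beta$.

Exponents involving $2^{-T}$ and thresholds at $\log\log N$ also occur in batched bandits \cite{perchet,gao}. There the number of adaptive rounds is limited. Here all $N$ queries are adaptive, and the limit is on the number of independent batches.

\subsection{A third term in the bias-variance decomposition}

Without smoothness, our bound for $N=KT$ echoed steps of size $\eta$ is
\[ \frac{D^2}{2\eta N}+\frac{2\eta K\rho^2}{B}+\eta\rho^2\sqrt N. \]
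The first two terms are the bias and variance of \cite{laggard}. The third does not shrink with $B$, and balancing it against the first gives $N^{-1/4}$.

The third term comes from a distance: the output is within $\eta\rho\sqrt N$ of a point that obeys the two-term bound. A restart on a fresh batch can use that point as its comparator, and then pays for the distance only quadratically. With $\rho=1$, it turns distance $\Delta$ into distance about $\Delta^2/(\eps\sqrt N)$, at a cost of $\eps$ in bias. Iterating $T$ times from $\Delta=1$ and requiring a final distance of $\eps$ gives $\eps=R_T(N)$.

\subsection{Overview of techniques}

For the upper bound we compare echoed gradient descent with its implicit version, which has potential-bounded regret and uniform stability in the sense of \cite{laggard}. The comparison is a variant of the monotonicity argument of \cite{bassily}. The restarts follow the iterative localization of Feldman, Koren and Talwar \cite{fkt}, with a doubly exponential schedule in place of a geometric one.

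The lower bound rests on a \emph{conservation law}. Coordinates are arranged in levels, and the initial error is a mass placed on level $0$. A gradient that removes mass from one level adds mass to the next, and a weighted total never changes. The coordinates that the method reaches on level $i$ go unpenalized by at least $i$ whole batches. Mass on level $T$ therefore cannot be removed, while the population penalizes every level.

The loss is chosen before the data, so it must learn from the query which examples belong to the same batch. Encoding the sample in the iterate is an idea from \cite{akl,never,ssk,livni}. We use a recursive encoding that no linear combination of gradients can erase. Finally, we pass to arbitrary methods by a random rotation, as in \cite{ws,never}. Rotation alone is insufficient, because a query placed exactly on a kink could separate the examples of a batch. We prevent this by covering the kinks with random affine pieces at $N$ successive scales.

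\section{Preliminaries}

\subsection{Problem definition}

Let $\W\subseteq\R^d$ be closed and convex, and let $\D$ be a distribution on a set $\Xi$. Each loss $f(\cdot,\xi):\R^d\to\R$ is convex, with subgradients of norm at most $\rho$ on $\W$. The population loss is $F(w)=\E_{\xi\sim\D}f(w,\xi)$. We are given $w_0\in\W$ and compete with a point $w^*\in\W$ satisfying $\|w_0-w^*\|\le D$.

Batches $\batch^{(1)},\dots,\batch^{(T)}$ are drawn independently from $\D^B$. We write $\bar f_t(w)=\frac1B\sum_{\xi\in\batch^{(t)}}f(w,\xi)$ and $[T]=\{1,\dots,T\}$.

\begin{definition}
A \emph{$(T,N)$-method} is a measurable, possibly randomized procedure that makes at most $N$ adaptive queries $(w,t)\in\W\times[T]$ and outputs $w_\out\in\W$. Each query returns $\bar f_t(w)$ and a subgradient of $\bar f_t$ at $w$. The method is \emph{echoed} if the index $t$ never decreases. It has \emph{echoing factor} $K$ if it queries no batch more than $K$ times.
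\end{definition}

Even with unlimited access to all $BT$ examples, the worst-case excess risk is $\Omega(\rho D/\sqrt{BT})$ \cite{ny}.

\subsection{Algorithmic stability}

A map $A$ from batches to $\W$ is \emph{$\epsilon$-uniformly stable} if replacing one example of $\batch$ changes $f(A(\batch),\xi)$ by at most $\epsilon$, for every $\xi$.

\begin{theorem}[\cite{be,hrs}]\label{thm:stab}
If $A$ is $\epsilon$-uniformly stable and $\batch\sim\D^B$ has empirical loss $\bar f$, then $\E[F(A(\batch))-\bar f(A(\batch))]\le\epsilon$.
\end{theorem}

\section{The restarted echoing algorithm}

Algorithm~\ref{alg} runs the data-echoed gradient descent of \cite{laggard} in $J$ phases. Phase $j$ consumes $T_j$ new batches and takes $N_j=K_jT_j$ steps.

\begin{algorithm}[h]
\caption{Restarted data-echoed gradient descent}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $w_0$; batch counts $T_j$, echoing factors $K_j$ and step sizes $\eta_j$ for $j\in[J]$
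\For{$j=1,\dots,J$}
\State $x\gets w_{j-1}$
\For{each of the next $T_j$ batches $t$}
\State Repeat $K_j$ times: $x\gets\Pi_\W(x-\eta_j g)$, where $g\in\partial\bar f_t(x)$
\EndFor
\State $w_j\gets$ the average of the $N_j$ iterates produced in this phase
\EndFor
\State \textbf{Output:} $w_\out=w_J$
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

The following lemma describes one phase. It is proved in Appendix~\ref{app:upper}.

\begin{lemma}[A stable point nearby]\label{lem:twin}
There is a point $\tilde w_j\in\W$, determined by $w_{j-1}$ and the batches of phase $j$, with $\|w_j-\tilde w_j\|\le\eta_j\rho\sqrt{N_j}$ and the following property. Conditionally on the earlier phases, for every $u\in\W$,
\[ \E F(\tilde w_j)-F(u)\le\frac{\|w_{j-1}-u\|^2}{2\eta_jN_j}+\frac{2\eta_jN_j\rho^2}{BT_j}. \]
\end{lemma}

\begin{theorem}[Restarted echoing]\label{thm:upper}
Let $N,m\ge1$ satisfy $N_j\ge4^{-j}N$ and $BT_j\ge4^{-j}m$ for all $j\in[J]$. Put $\eps=\max\{R_J(N),m^{-1/2}\}$ and
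\[ \eta_j=\frac{D}{8^j\rho\,\eps N_j}\,\big(\eps\sqrt N\big)^{2-2^j}. \]
Then Algorithm~\ref{alg} satisfies $\E F(w_\out)-F(w^*)\le11\rho D\eps$.
\end{theorem}

\begin{proof}
Rescale so that $\rho=D=1$. Let $v=\eps\sqrt N$, so that $v\ge1$ and $v^{2^J}\ge\sqrt N$. Put $\tilde w_0=w^*$ and $D_j=4^{-j}v^{1-2^j}$. Then $\|w_j-\tilde w_j\|\le D_j$ for all $j\ge0$, because $D_0=1$ and
\[ \eta_j\sqrt{N_j}\le 2^j\eta_jN_j/\sqrt N=D_j. \]
Lemma~\ref{lem:twin} with $u=\tilde w_{j-1}$ gives
\[ \E[F(\tilde w_j)-F(\tilde w_{j-1})]\le\frac{D_{j-1}^2}{2\eta_jN_j}+\frac{2\cdot4^j\eta_jN_j}{m}\le8\cdot2^{-j}\eps+\frac{2\cdot2^{-j}}{\eps m}\le10\cdot2^{-j}\eps. \]
These terms sum to at most $10\eps$. Finally, $F(w_J)-F(\tilde w_J)\le D_J\le v/\sqrt N=\eps$.
\end{proof}

Three choices of phases give the following bounds; see Appendix~\ref{app:upper}.

\begin{corollary}\label{cor:schedules}
Algorithm~\ref{alg} with at most $T$ batches attains expected excess risk at most
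\begin{enumerate}
\item[(a)] $16\rho D\max\{R_T(N),B^{-1/2}\}$, using at most $N\ge2$ queries in total;
\item[(b)] $11\rho D\max\{R_T(K),B^{-1/2}\}$, with echoing factor $K$;
\item[(c)] $16\rho D\max\{(KT)^{-1/2},(BT)^{-1/2}\}$, with echoing factor $K$, if $KT\ge4$ and $T\ge2\lceil\log_2\log_2KT\rceil$.
\end{enumerate}
\end{corollary}

\section{The matching lower bound}

\begin{theorem}[Main theorem]\label{thm:lower}
For all integers $B,T,N\ge1$ there is a dimension $d$ with the following property. Let $\rho,D>0$, and let $\W$ be the ball of radius $D$ about $w_0=0$ in $\R^d$. For every $(T,N)$-method there are a distribution $\D$ and convex, $\rho$-Lipschitz, smooth losses $f(\cdot,\xi)$ such that
\[ \E F(w_\out)-\min_{w\in\W}F(w)\ \ge\ \frac{\rho D}{100}\,N^{-\frac12+2^{-T-1}}. \]
\end{theorem}

In particular, a guarantee of $C\rho D/\sqrt N$ forces $N^{2^{-T-1}}\le100C$, that is, $T\ge\log_2\log_2N-O_C(1)$. Conversely, for $B\ge N$, Corollary~\ref{cor:schedules}(a) gives such a guarantee with $\lceil\log_2\log_2N\rceil$ batches.

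\subsection{The hard instance}

By scaling, take $\rho=3$ and $D=1$. Let $\D$ be uniform on a set $\Xi$ of size $10(BT)^2$. Put $n=2N$, and for $0\le i\le T$ define
\[ \nu_i=n^{2^{i-T-1}},\qquad \eps=\frac{\nu_0}{2\sqrt n},\qquad a_i=\frac{\nu_i}{2^i\nu_0\sqrt n},\qquad b_i=\frac{\nu_i}{2n},\qquad\theta=\frac{\eps}{20(2n+1)}. \]
The $a_i$ will be the weights in the conservation law, and the $b_i$ the penalties per unit of mass. Since $\nu_i=\nu_{i-1}^2$ and $1\le\nu_i\le\sqrt n$,
\begin{equation}\label{eq:params}
a_0=n^{-1/2},\qquad a_i=n\,a_{i-1}b_{i-1},\qquad a_i\le2^{-i},\qquad b_i=2^i\eps a_i,\qquad nb_i^2\le\tfrac14 .
\end{equation}

\paragraph{Coordinates and pieces.}
The loss will be a maximum of affine \emph{pieces} on a space $\R^{d_0}$ whose coordinates are \emph{slots}, \emph{gates} and \emph{tags}. Slots hold mass. A gate receives mass before any slot of its level has been reached. Tags record which examples contributed to a gradient, and \emph{links} read them.

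Every slot has a \emph{key}, the set of examples that do not penalize it. For a set $Q$ of slots, $\key(Q)$ is the union of their keys. Level $0$ consists of $n$ slots with empty key. We then build levels $i=1,\dots,T+1$ in order. Level $i$ has one gate $g_i$ and the following objects, defined by increasing generation.
\begin{itemize}
\item A \emph{piece of generation $0$} consists of a nonempty set $Q$ of at most $n$ slots of level $i-1$, and a copy number in $[N+1]$. It has no link, and we set $\alpha=\alpha'=g_i$.
\item A \emph{link of generation $r\in[N]$} is a triple $\pi=(p',S,s)$. Its \emph{parent} $p'$ is a piece of level $i$ and generation $r-1$, the set $S\subseteq\Xi\setminus\key(Q_{p'})$ is nonempty, and $s\in\{\pm1\}$. The key of $\pi$ is the union of $S$, $\key(Q_{p'})$ and the key of the link of $p'$, if there is one. Each link owns $n+1$ new slots of level $i$, all with the key of $\pi$.
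\item A \emph{piece of generation $r\in[N]$} consists of a link $\pi$ of generation $r$, a possibly empty set $Q$ of at most $n$ slots of level $i-1$, two coordinates $\alpha,\alpha'$, and a copy number in $[N+1]$. Each of $\alpha,\alpha'$ is either $g_i$ or a slot owned by $\pi$.
\end{itemize}
Here $Q_p$ denotes the set $Q$ of a piece $p$. There is a tag $(p,\xi)$ for each piece $p$ and each $\xi\in\Xi$. All of these sets are finite.

\paragraph{Scores.}
Let $z^*$ equal $-1/\sqrt n$ on the slots of level $0$ and zero elsewhere. For a link $\pi=(p',S,s)$, put $y_\pi=s|S|^{-1/2}\sum_{\xi\in S}e_{(p',\xi)}$. For a piece $p$ of level $i$, define
\begin{align}
h_{p,\xi}&=b_{i-1}\sum_{q\in Q}e_q-e_\alpha+\Big(1-\frac{|Q|}{n}\Big)e_{\alpha'}+e_{(p,\xi)}+y_\pi,\label{eq:h}\\
\ell_p(z,\xi)&=\ip{h_{p,\xi}}{z-z^*}-2\theta|Q|-\theta\cdot\mathbf 1[p\text{ has a link}]+\delta_0\omega_p.\label{eq:score}
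\end{align}
The term $y_\pi$ is omitted if $p$ has no link. The $\omega_p$ are independent and uniform on $[1,2]$, and $\delta_0$ is fixed in Lemma~\ref{lem:select}. By \eqref{eq:params}, $\|h_{p,\xi}\|^2\le\frac14+2+1+1<9$.

We call $\ell_p$ the \emph{score} of $p$, and say that $p$ is \emph{visible} to $\xi$ if $\xi\notin\key(Q_p)$. We also add a \emph{null piece}, which has $h=0$ and score $0$ and is visible to every example.

\subsection{Traces and the conservation law}

In this subsection and the next, fix batches whose $BT$ examples are distinct, and view them as disjoint subsets of $\Xi$. Let $\bar h_{p,t}=\frac1B\sum_{\xi\in\batch^{(t)}}h_{p,\xi}$.

\begin{definition}[Trace]
Relative to a list of non-null pieces:
\begin{itemize}
\item a slot is \emph{used} if it has level $0$ or is the $\alpha$ or $\alpha'$ of a listed piece;
\item a link $(p',S,s)$ is \emph{legal} if $p'$ is listed and $S$ is a union of batches;
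\item a piece is \emph{legal} if all slots of its set $Q$ are used and its link, if any, is legal. The null piece is legal.
\end{itemize}
A \emph{trace} is a list of at most $N$ distinct non-null pieces, each legal relative to its predecessors. Its \emph{span} $V$ is the linear span of the vectors $\bar h_{p,t}$ with $p$ in the trace and $\batch^{(t)}\cap\key(Q_p)=\emptyset$.
\end{definition}

The next two lemmas show that the span of a trace contains no good point, and that queries in the span meet only legal pieces. They are proved in Appendix~\ref{app:instance}.

\begin{lemma}[Conservation of error]\label{lem:conserve}
Let $z$ lie in the span of a trace, with $\|z\|\le1$. For every $\xi$ outside the batches, some piece visible to $\xi$ has $\ell_p(z,\xi)\ge0.15\,\eps$.
\end{lemma}

\begin{lemma}[Legal pieces win]\label{lem:select}
There is $\delta_0\in(0,\theta/2]$, depending only on $B,T,N$, such that the following holds for every $\omega$, every trace, every $z$ in its span and every $\xi$. Each illegal piece visible to $\xi$ scores at least $\delta_0$ less at $(z,\xi)$ than some other piece visible to $\xi$.
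\end{lemma}

\subsection{Arbitrary first-order methods}

For a small $\sigma>0$, put $\delta_r=\sigma^r\delta_0$ and $\tau=\delta_{N+1}$. Let $\cP_0$ be the set of all pieces, including the null piece. For $r\in[N]$, obtain $\cP_r$ from $\cP_{r-1}$ by adding a new \emph{blend} $P$ for each pair of distinct elements $P',P''\in\cP_{r-1}$. Its score is
\[ \ell_P=\tfrac12(\ell_{P'}+\ell_{P''})+\delta_r\omega_P, \]
where $\omega_P$ is a new independent uniform variable on $[1,2]$. The blend is visible to $\xi$ if both $P'$ and $P''$ are.

Let $U:\R^{d_0}\to\R^d$ be a uniformly random linear isometry, and define
\[ \varphi(z,\xi)=\max_{P\in\cP_N\text{ visible to }\xi}\ell_P(z,\xi),\qquad f(w,\xi)=\min_z\Big\{\varphi(z,\xi)+\frac{\|z-U^\top w\|^2}{2\tau}\Big\}. \]
The function $\varphi(\cdot,\xi)$ is nonnegative, convex and $3$-Lipschitz. By the standard properties of the Moreau envelope, $f(\cdot,\xi)$ is convex, $3$-Lipschitz and $(1/\tau)$-smooth, and
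\begin{equation}\label{eq:env}
\varphi(U^\top w,\xi)-5\tau\le f(w,\xi)\le\varphi(U^\top w,\xi).
\end{equation}
Appendix~\ref{app:reduction} proves the last ingredient.

\begin{lemma}[Every method follows a trace]\label{lem:reduce}
There are $\sigma\in(0,2^{-10}]$ and $d$, depending only on $B,T,N$, such that the following holds for every $(T,N)$-method. With probability at least $0.9$ over $U$, $\omega$ and the method's randomness, there is a point $z$ in the span of some trace with $\|z\|\le1$ and $\|U^\top w_\out-z\|\le\tau$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The $BT$ examples are distinct with probability at least $0.95$. So with probability at least $3/4$ they are distinct and the conclusion of Lemma~\ref{lem:reduce} holds. At least nine tenths of $\Xi$ lies outside the batches. On this event, Lemma~\ref{lem:conserve}, the bound $\varphi\ge0$ and \eqref{eq:env} give
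\[ F(w_\out)\ge0.9\cdot0.15\,\eps-8\tau. \]
At $z^*$ every piece has score at most $0$, because $2\delta_0\le\theta$. Every blend therefore has score at most $\sum_{r\ge1}2\delta_r\le4\delta_1$ there. Hence $F(Uz^*)\le4\delta_1$, and $Uz^*\in\W$.

Since $8\tau+4\delta_1\le\theta\le\eps/100$, the excess risk is at least $\eps/8$ on the event above, and it is always nonnegative. Its expectation is thus at least
\[ \frac{3\eps}{32}=\frac{\rho}{64}\,R_T(2N)\ge\frac{\rho}{100}\,R_T(N). \]
This expectation includes $(U,\omega)$, which is independent of the batches and of the method's randomness. Some fixed value of $(U,\omega)$ therefore attains the bound.
\end{proof}

\subsection{Strongly convex losses}

Both bounds transfer to the strongly convex case; see Appendix~\ref{app:sc}.

\begin{corollary}\label{cor:sc}
For losses that are also $\lambda$-strongly convex, an echoed $(T,N)$-method attains excess risk $O\big(\frac{\rho^2}{\lambda}(N^{-1+2^{-T}}+B^{-1})\big)$. For every $B$, on a suitable ball $\W$, every $(T,N)$-method has worst-case excess risk $\Omega\big(\frac{\rho^2}{\lambda}N^{-1+2^{-T}}\big)$. All constants are universal.
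\end{corollary}

\section{Conclusion}

In convex learning, the number of batches is a resource distinct from the numbers of examples and of gradients. Larger batches cannot substitute for it, but doubly logarithmically many batches are enough, and echoed gradient descent uses them optimally.

Three questions remain. First, our hard instance has extremely large dimension and smoothness constant, and we have not determined the rate when either is prescribed. Second, for $T=O(\log\log N)$ our bounds differ by up to $\sqrt T$ in the statistical term. They differ by the same factor in the optimization term if every batch must have the same query budget. Third, it would be useful to know whether the sharp step size drops of Theorem~\ref{thm:upper} help in pipelines with very large echoing factors.

\appendix

\section{Proofs for the upper bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:twin}]
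Write $\eta=\eta_j$. Let $x_0=w_{j-1},x_1,\dots,x_{N_j}$ be the iterates of the phase, and let $\psi_k$ be the batch loss used at step $k$. Define
\[ \tilde x_0=x_0,\qquad\tilde x_k=\arg\min_{x\in\W}\Big\{\psi_k(x)+\frac{\|x-\tilde x_{k-1}\|^2}{2\eta}\Big\},\qquad\tilde w_j=\frac1{N_j}\sum_{k=1}^{N_j}\tilde x_k. \]

\emph{Distance.} Let $g$ be the subgradient used at $x_{k-1}$, and put $\tilde g=(\tilde x_{k-1}-\tilde x_k)/\eta$ and $v=x_{k-1}-\tilde x_k$. Both $g$ and $\tilde g$ are subgradients of $\psi_k$ restricted to $\W$, at $x_{k-1}$ and $\tilde x_k$ respectively. Hence $\ip{g-\tilde g}{v}\ge0$. Since projection is nonexpansive,
\[ \|x_k-\tilde x_k\|^2\le\|v-\eta g\|^2\le\|v-\eta\tilde g\|^2+\eta^2\rho^2=\|x_{k-1}-\tilde x_{k-1}\|^2+\eta^2\rho^2. \]
Thus $\|x_k-\tilde x_k\|\le\eta\rho\sqrt k$, and averaging gives the first claim.

\emph{Regret.} Optimality of $\tilde x_k$ and strong convexity of its objective give, for $u\in\W$,
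\begin{equation}\label{eq:regret}
\psi_k(\tilde x_k)-\psi_k(u)\le\frac{\|\tilde x_{k-1}-u\|^2-\|\tilde x_k-u\|^2}{2\eta}.
\end{equation}

\emph{Stability.} Condition on all batches before the one used at step $k$. Replacing one example of that batch changes its loss by a $(2\rho/B)$-Lipschitz function. This moves the result of a proximal step from a given point by at most $2\eta\rho/B$. Proximal steps are nonexpansive, so $\tilde x_k$ moves by at most $2\eta K_j\rho/B$. By Theorem~\ref{thm:stab},
\[ \E[F(\tilde x_k)-\psi_k(\tilde x_k)]\le2\eta K_j\rho^2/B. \]
Add this to the expectation of \eqref{eq:regret} and average over $k$. The second claim follows from $\E\psi_k(u)=F(u)$, convexity of $F$ and $K_j=N_j/T_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schedules}]
Each part applies Theorem~\ref{thm:upper}.

(a) Take $J=\min\{T,\lfloor\log_2N\rfloor\}$, $T_j=1$, $K_j=\lfloor2^{-j}N\rfloor\ge4^{-j}N$ and $m=B$. If $J<T$, then $2^{J+1}>N$, so $R_J(N)\le N^{1/N}N^{-1/2}\le1.45\,R_T(N)$.

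(b) Take $J=T$, $T_j=1$ and $K_j=K$, with $(N,m)=(K,B)$.

(c) Take $J=\lceil\log_2\log_2KT\rceil$, $K_j=K$ and $T_j=\lceil2^{-j-1}T\rceil\ge4^{-j}T$, with $(N,m)=(KT,BT)$. This uses at most $T/2+J\le T$ batches, and $R_J(N)\le\sqrt{2/N}$.
\end{proof}

\section{Proofs for the hard instance}\label{app:instance}

Fix batches with distinct examples and a trace with span $V$. For $z\in V$ write $u=z-z^*$. Extending a list preserves legality, so every piece of the trace is legal relative to the whole trace.

\begin{lemma}\label{lem:facts}
The following hold for every $z\in V$.
\begin{enumerate}
\item[(i)] The key of a legal link or a used slot of level $i$ is a union of at least $i$ batches.
\item[(ii)] The vector $u$ vanishes on unused slots and on the tags of pieces outside the trace. For $p$ in the trace, $\xi\mapsto u_{(p,\xi)}$ is constant on each batch, and vanishes on $\key(Q_p)$ and outside the batches.
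\item[(iii)] Every link owns an unused slot, and every non-null piece has a copy outside the trace. Every level $i\in[T+1]$ has a link with $\ip{y_\pi}{u}\ge0$.
\item[(iv)] A legal piece is visible to all or none of a given batch, and its score at $z$ is the same for all examples of that batch.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Induct on level and generation. Level $0$ is trivial, and a used slot of positive level is owned by a legal link. So let $(p',S,s)$ be a legal link of level $i$. Its key is a union of batches by induction. If $p'$ has a link, the key of that link already contains $i$ batches. Otherwise $Q_{p'}$ is a nonempty set of used slots of level $i-1$. Then $\key(Q_{p'})$ contains $i-1$ batches, and $S$ adds at least one more.

(ii) By \eqref{eq:h} and legality, $z^*$ and every vector $\bar h_{p,t}$ spanning $V$ have these properties, which are linear.

(iii) At most $2N=n$ slots of positive level are used, and the trace has at most $N$ pieces. This gives the first sentence. Choosing singletons for $Q$ and $S$ shows inductively that level $i$ has a link with key of size $i$; here we use $|\Xi|>T$. One of its two signs gives $\ip{y_\pi}{u}\ge0$.

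(iv) This follows from (i) and (ii), since a score depends on $\xi$ only through the tag $(p,\xi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conserve}]
Let $M_i(x)$ be the sum of the coordinates of $x$ over the slots of level $i$, and put
\[ \Lambda(x)=\sum_{i=0}^Ta_iM_i(x)+\sum_{i=1}^Ta_ix_{g_i}. \]
For a piece of level $i\le T$, equations \eqref{eq:h} and \eqref{eq:params} give
\[ \Lambda(h_{p,\xi})=a_{i-1}b_{i-1}|Q|-a_i|Q|/n=0. \]
By Lemma~\ref{lem:facts}(i), level $T+1$ has no legal link. A legal piece of that level therefore has $Q\ne\emptyset$, so $\key(Q)$ contains all $T$ batches and the piece contributes no vector to $V$. Hence $\Lambda$ vanishes on $V$, and
\[ \Lambda(u)=\Lambda(-z^*)=a_0\sqrt n=1. \]
Since $\|z\|\le1$, the gates contribute at most $(\sum_{i\ge1}4^{-i})^{1/2}<0.6$ to $\Lambda(u)$. It follows that
\[ \sum_{i=0}^T2^{-i}b_iM_i(u)=\eps\sum_{i=0}^Ta_iM_i(u)\ge0.4\,\eps, \]
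so $b_iM_i(u)\ge0.2\,\eps$ for some $i$.

Take a piece of level $i+1$ whose set $Q$ consists of all used slots of level $i$; there are at most $n$ of them. Give it a link with $\ip{y_\pi}{u}\ge0$, and let $\alpha=\alpha'$ be an unused slot of that link. By Lemma~\ref{lem:facts}(i) and (ii), this piece is visible to $\xi$ and its tag at $\xi$ is zero. Its score is at least $b_iM_i(u)-(2n+1)\theta\ge0.15\,\eps$.
\end{proof}

For a level $i\in[T+1]$, let $\mu$ be the maximum of $\ip{y_\pi}{u}$ over all links of level $i$. Let $\mu^-$ be the maximum of $0$ and these values over the illegal links of level $i$.

\begin{lemma}[Links recover whole batches]\label{lem:links}
There is $\gamma\in(0,1]$, depending only on $B,T,N$, such that $\mu-\mu^-\ge\gamma\,(|u_{g_i}|+\mu^-)$ for every $z\in V$ and every $i\in[T+1]$.
\end{lemma}

\begin{proof}
Let $Y(z)$ be the restriction of $z$ to the tags of pieces of level $i$. Note that $u$ and $z$ agree on tags and gates.

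\emph{Step 1: if $Y(z)=0$, then $z_{g_i}=0$.} Write $z=\sum c_{p,t}\bar h_{p,t}$. Suppose some piece of level $i$ has a nonzero coefficient $c_{p,t}$, and choose one of largest generation. The tags of $p$ occur only in the vectors of $p$ and of level-$i$ pieces of the next generation. Hence $z_{(p,\xi)}=c_{p,t}/B\ne0$ for $\xi\in\batch^{(t)}$, a contradiction. So all coefficients of level $i$ vanish, and no piece of another level involves $g_i$.

\emph{Step 2: if $Y(z)\ne0$, then $\mu>\mu^-$.} By Lemma~\ref{lem:facts}(ii), some tag $(p,\xi)$ is nonzero with $p$ in the trace and $\xi\notin\key(Q_p)$. The $k$th piece of a trace has generation at most $k-1$, so $(p,\{\xi\},\pm1)$ are links. Thus $\mu>0$.

Let $(p',S,s)$ attain $\mu$. Then $p'$ has a nonzero tag, so it is in the trace. The function
\[ \Psi(S')=s\sum_{\xi\in S'}z_{(p',\xi)}-\mu\sqrt{|S'|} \]
is at most zero on all subsets of $\Xi\setminus\key(Q_{p'})$, including the empty set, and $\Psi(S)=0$. If $S$ contained an example outside the batches, deleting it would increase $\Psi$, which is impossible.

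Suppose $S$ contains some but not all of a batch. That batch is disjoint from $\key(Q_{p'})$, which is a union of batches. So we may either add or delete one of its examples. The tags are constant on the batch and the square root is strictly concave, so the two resulting values of $\Psi$ have positive average. This is again impossible. Hence $S$ is a union of batches, and every maximizing link is legal.

\emph{Step 3.} By Step 1, $z_{g_i}$ is a linear function of $Y(z)$. So $\mu-\mu^-$ and $|z_{g_i}|+\mu^-$ are continuous, positively homogeneous functions on the subspace $Y(V)$. The first is positive on its unit sphere by Step 2, so compactness gives a valid $\gamma>0$. Take the minimum over the finitely many choices of batches, trace and level.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Set $\delta_0=\gamma\theta/16$. The terms $\delta_0\omega_p$ change the difference of two scores by at most $2\delta_0$. It therefore suffices to ignore them and to improve on each illegal piece by $\gamma\theta/4=4\delta_0$.

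Let $p$ be an illegal piece of level $i$, visible to $\xi$. It is outside the trace, so its tag is zero. Each replacement below keeps or shrinks $Q$, and so remains visible. We choose its copy number so that it is outside the trace, which makes its tag zero too. A replacement with no link and $Q=\emptyset$ means the null piece, whose score agrees with \eqref{eq:score}.

\emph{Case 1: the link of $p$ is illegal.} Its slots are then unused, so $u_\alpha,u_{\alpha'}\in\{0,u_{g_i}\}$. Put $G=|u_{g_i}|+\mu^-$.

If $G<\theta/4$, remove the link and set $\alpha=\alpha'=g_i$. The quantity $-u_\alpha+(1-|Q|/n)u_{\alpha'}$ has absolute value at most $|u_{g_i}|$ both before and after. The score therefore rises by at least $\theta-2|u_{g_i}|-\mu^-\ge\theta/2$.

If $G\ge\theta/4$, replace the link by one attaining $\mu$. Replace each of $\alpha,\alpha'$ that is a slot by an unused slot of the new link. By Lemma~\ref{lem:links}, the score rises by at least $\mu-\mu^-\ge\gamma\theta/4$.

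\emph{Case 2: $p$ has no illegal link.} Then $Q$ contains an unused slot $q$, and $u_q=0$. Deleting $q$ from $Q$ changes the score by $2\theta+u_{\alpha'}/n$. If $u_{\alpha'}\ge0$, we are done.

If $u_{\alpha'}<0$, delete $q$ and also replace $\alpha'$ by an unused slot of the link. This turns the nonpositive term $(1-|Q|/n)u_{\alpha'}$ into zero. If $p$ has no link, first give it one with $\ip{y_\pi}{u}\ge0$, at a cost of $\theta$. In either case the score rises by at least $\theta$.
\end{proof}

\section{Proof of the reduction to traces}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Fix the method's random bits, and assume without loss of generality that it makes exactly $N$ queries. For $P\in\cP_N$ write $\ell_P(z,\xi)=\ip{h_{P,\xi}}{z}+c_P$, and let $\bar h_{P,t}$ be the average of $h_{P,\xi}$ over batch $t$. Only the constants $c_P$ depend on $\omega$. We will take $\sqrt\sigma\le2^{-N-5}$.

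For $0\le k\le N$, we can expand blends recursively until we reach elements of $\cP_k$. This writes $\ell_P$ as a convex combination of scores from $\cP_k$, with all weights at least $2^{-N}$, plus a constant in $[0,4\delta_{k+1}]$. If $P\notin\cP_k$, at least two distinct elements of $\cP_k$ occur. The pieces obtained for $k=0$ are the \emph{constituents} of $P$.

\paragraph{Scripts.}
A \emph{script} is a sequence $(P_k,t_k)_{k\in[N]}$ with $P_k\in\cP_k$ and $t_k\in[T]$. It defines an artificial run, in which the $k$th query point $x_k$ is answered with the gradient $U\bar h_{P_k,t_k}$ and the value
\begin{equation}\label{eq:value}
\ip{U\bar h_{P_k,t_k}}{x_k}+c_{P_k}-\frac{\tau}{2B}\sum_{\xi\in\batch^{(t_k)}}\|h_{P_k,\xi}\|^2.
\end{equation}
Let $x_{N+1}$ be the output of this run. Let $L_k$ be the span of $\bar h_{P_1,t_1},\dots,\bar h_{P_{k-1},t_{k-1}}$, and let $z_k$ be the orthogonal projection of $U^\top x_k$ onto $L_k$. Call a non-null piece \emph{new at step $k$} if it is not a constituent of any of $P_1,\dots,P_{k-1}$.

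We require the following for every script and every $\xi\in\Xi$.
\begin{enumerate}
\item[(E1)] $\|U^\top x_k-z_k\|\le\tau$ for $k\le N+1$.
\item[(E2)] $|\ell_p(z_k,\xi)-\ell_{p'}(z_k,\xi)|>\sqrt\sigma\,\delta_0$ for $k\le N$, $p$ new at step $k$, and $p'\in\cP_0\setminus\{p\}$.
\item[(E3)] $|\ell_P(z_k,\xi)-\ell_{P'}(z_k,\xi)|>\sqrt\sigma\,\delta_k$ for $k\le N$, $P\in\cP_k\setminus\cP_{k-1}$, and $P'\in\cP_k\setminus\{P\}$.
\end{enumerate}
The number of these conditions is at most some $H$ that depends only on $B,T,N$.

Fix a script. In (E2), neither $z_k$ nor $\ell_{p'}$ depends on $\omega_p$. In (E3), neither $z_k$ nor $\ell_{P'}$ depends on $\omega_P$. So each such condition fails with probability at most $2\sqrt\sigma$.

For (E1), condition on $\omega$ and on the restriction of $U$ to $L_k$. These determine $x_k$, which has norm at most $1$. For a unit vector $e\perp L_k$, the vector $Ue$ is then uniform on the unit sphere of a subspace of dimension at least $d-N$. Hence $\E\|U^\top x_k-z_k\|^2\le d_0/(d-N)$, and the condition fails with probability at most $d_0/((d-N)\tau^2)$.

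Choose $\sigma$ so that also $2H\sqrt\sigma\le0.05$, and then $d$ so that $Hd_0/((d-N)\tau^2)\le0.05$. All conditions hold together with probability at least $0.9$. Assume that they do.

\paragraph{The real run follows a script.}
We prove the following by induction on $k$. The first $k$ real answers are those of a script. The non-null constituents of $P_1,\dots,P_k$, in order of first appearance, form a trace of length at most $k$. The span of this trace contains $L_{k+1}$.

Suppose this holds for $k-1$. The real $k$th query is then $(x_k,t)$ for some $t$, and $z_k$ lies in the span of the current trace. Fix $\xi\in\batch^{(t)}$. In Steps 1 and 2, scores are evaluated at $(z_k,\xi)$ and only elements visible to $\xi$ are considered. Let $P_\xi$ have the largest score in $\cP_k$.

\emph{Step 1: $P_\xi$ leads every other element of $\cP_N$ by at least $28\tau$.} Let $P'\in\cP_k\setminus\{P_\xi\}$. If either $P_\xi$ or $P'$ lies outside $\cP_{k-1}$, the gap exceeds $\sqrt\sigma\delta_k$ by (E3). Otherwise their blend in $\cP_k$ scores at least $\delta_k$ above their average. It cannot beat $P_\xi$, so the gap is at least $2\delta_k$.

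The expansion into $\cP_k$ of an element of $\cP_N\setminus\cP_k$ puts weight at least $2^{-N}$ outside $P_\xi$. Thus every element other than $P_\xi$ trails it by at least
\[ 2^{-N}\sqrt\sigma\,\delta_k-4\delta_{k+1}\ge28\,\delta_{k+1}\ge28\tau. \]

\emph{Step 2: the constituents of $P_\xi$ are legal, and at most one is new.} The score of $P_\xi$ is at least that of the best piece in $\cP_0$. By the expansion with $k=0$, each constituent is within $2^N\cdot4\delta_1<\sqrt\sigma\,\delta_0$ of that best piece. By Lemma~\ref{lem:select}, each is legal. By (E2), a new constituent must be the only constituent.

\emph{Step 3: $P_\xi$ is the same for all $\xi\in\batch^{(t)}$.} By Step 2 and Lemma~\ref{lem:facts}(iv), each $P_\xi$ is visible to the whole batch and has the same score throughout it. The maximizer is unique by Step 1, so they all coincide. Call this element $P_k$, and set $t_k=t$.

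\emph{Step 4: the real answer is the scripted one.} For $\xi\in\batch^{(t)}$, the minimizer defining $f(x_k,\xi)$ is within $3\tau$ of $U^\top x_k$. By (E1) it is within $4\tau$ of $z_k$. Over this distance a difference of two scores changes by at most $24\tau$. By Step 1, $P_k$ is the only element attaining $\varphi(\cdot,\xi)$ at the minimizer. Therefore
\[ \nabla f(x_k,\xi)=Uh_{P_k,\xi},\qquad f(x_k,\xi)=\ell_{P_k}(U^\top x_k,\xi)-\tfrac\tau2\|h_{P_k,\xi}\|^2. \]
Averaging over the batch gives the scripted gradient and the value \eqref{eq:value}. By Step 2 the trace grows by at most one legal piece. All constituents of $P_k$ are visible to batch $t$, so $\bar h_{P_k,t}$ lies in the span of the new trace. This completes the induction.

Finally, $w_\out=x_{N+1}$. The point $z=z_{N+1}$ lies in the span of the final trace and has norm at most $1$. By (E1), it is within $\tau$ of $U^\top w_\out$.
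\end{proof}

\section{Proof for strongly convex losses}\label{app:sc}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
\emph{Upper bound.} Let $\hat w$ minimize $\bar f_1$ on $\W$. We use two known facts. First, $\E F(\hat w)-\min_\W F\le4\rho^2/(\lambda B)$ \cite{ssss}. Second, $k$ projected subgradient steps with weighted averaging minimize $\bar f_1$ to accuracy $2\rho^2/(\lambda(k+1))$ \cite{lsb}. With $k=\lceil N/2\rceil$, strong convexity puts the result within $D=\sqrt8\,\rho/(\lambda\sqrt N)$ of $\hat w$.

If $T=1$ or $N\le3$, output this point, which adds at most $\rho D$ to the risk. Otherwise, start from it and apply Corollary~\ref{cor:schedules}(a), conditionally on the first batch. Use the comparator $\hat w$, the other $T-1$ batches and $\lfloor N/2\rfloor$ queries. This adds
\[ O\big(\rho D\,(R_{T-1}(N)+B^{-1/2})\big)=O\Big(\frac{\rho^2}{\lambda}\big(N^{-1+2^{-T}}+(NB)^{-1/2}\big)\Big). \]
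The claim follows from $(NB)^{-1/2}\le1/N+1/B$.

\emph{Lower bound.} Put $R=R_T(N)/100$, and let $\W$ be the ball of radius $D=\rho R/(2\lambda)$ in the dimension of Theorem~\ref{thm:lower}. If $f$ is convex and $(\rho/2)$-Lipschitz, then $f+\frac\lambda2\|w\|^2$ is $\lambda$-strongly convex and $\rho$-Lipschitz on $\W$. Running a given method on this regularized loss defines a $(T,N)$-method for $f$. By Theorem~\ref{thm:lower}, for some $f$ its excess risk is at least $\rho DR/2=\lambda D^2$. The regularizer varies by at most $\lambda D^2/2$ on $\W$. So the excess risk on the regularized loss is at least $\lambda D^2/2=\rho^2R^2/(8\lambda)$.
\end{proof}

\end{document}
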